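# RE-AIMING LATENTS, NOT REWEIGHTING THEM: SHARP LIMITS FOR ZERO-SHOT CURRICULA OVER EXACTLY TRAINED POLICY LIBRARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coverage-based curricula for zero-shot reinforcement learning, such as D-LEVER, redistribute training among randomly drawn latents. We determine how much this can gain over uniform sampling, and how much more any curriculum can gain. We use feature-linear rewards and a library model: training a latent yields an optimal policy for it, and each test task is served by the best trained policy. Returns are measured relative to the average optimal return.

For $m\ge2$ and $\kappa m\le N$, selecting from $mN$ uniform candidates gains $O\big((\log(\kappa m)/\log N)^{1/3}\big)$ in expectation over $N$ uniform latents. This holds in every dimension, simultaneously for all test distributions of density at most $\kappa$. For large $N$ and $\kappa m\le N^{1/27}$, we construct environments where D-LEVER with exact scores attains this rate.

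For arbitrary curricula and uniform test tasks, we find the exact limit as $N\to\infty$. If $N$ uniform latents earn a fraction $v$ of the optimal return, then no $N$ policies earn more than
$$\min_{0\le\theta\le\pi/4}\frac{1+v\theta}{\cos\theta+\sin\theta}+o(1).$$
For every $v\in(0,1)$, this value is attained, in environments of growing dimension, by a two-round curriculum that reuses policy embeddings as latents.

## 1 INTRODUCTION

An agent preparing for unknown rewards must decide which rewards to practice on. In methods built on successor features, a practice reward is indexed by a latent vector, and the usual choice is to draw that vector uniformly (Barreto et al., 2017; Touati & Ollivier, 2021).

Two recent proposals depart from this choice. Anonymous (2027) scores uniform candidates by the leverage of their policy embeddings and trains high-scoring candidates more often. The resulting curriculum, D-LEVER, is supported by a determinant-based suboptimality bound, a first-order coverage calculation, and experiments. Bendib et al. (2026) instead use the feature sums of observed trajectories as latents. Neither analysis bounds the improvement in return over uniform sampling. This leaves a quantitative question:

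*How much return can be gained by covering behaviors instead of latents?*

We answer it for finite libraries of exactly trained policies, a setting also used by Zahavy et al. (2021) and Alegre et al. (2022). The closest analysis is by Zhou et al. (2025), who collect the optimal actions of random Gaussian tasks and bound the regret through partitions and covering numbers. Random and best polytope approximations have been compared in fixed dimension (Prochno et al., 2021) and studied for high-dimensional balls (Gorodzha et al., 2026). Gaussian suprema have dimension-free sparsifiers (De et al., 2024; Nadimpalli, 2026), but these add offsets that a deployed policy does not earn. To our knowledge, no sharp comparison valid for all embedding sets and dimensions was available.

We make three contributions. *First*, we bound the gain of every curriculum that reweights a uniform candidate pool, and show that an idealized D-LEVER attains the bound up to a constant for pools that are not too large. *Second*, for uniform test tasks, we prove a regret lower bound for every curriculum on every environment. At equal and large budgets, a small relative regret $\rho$ can at best be reduced to about $\rho^2/2$. *Third*, we construct environments where *re-aiming*, which trains on the embeddings found so far, attains this limit while reweighting with a bounded candidate multiplier gains $o(1)$.

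Section 2 defines the model, Section 3 treats reweighting, and Section 4 treats arbitrary curricula. Proofs are in Appendix A.

## 2 SETUP AND PRELIMINARIES

**Notation.** We write $|x|$ for the Euclidean norm and $\sigma$ for the uniform distribution on $\mathbb S^{d-1}$. Logarithms are natural. As in Anonymous (2027), $\mathcal Q_\kappa$ denotes the distributions $q$ with $dq/d\sigma\le\kappa$, where $\kappa\ge1$.

### 2.1 TASKS AND POLICY EMBEDDINGS

Consider a discounted Markov decision process (MDP) with rewards $w^\top\phi(s,a)$. A policy $\pi$ has embedding $\mu_\pi=\mathbb E_\pi\sum_t\gamma^t\phi(s_t,a_t)$ and earns $w^\top\mu_\pi$ on task $w$. Let $K\subset\mathbb R^d$ be the set of embeddings, which we assume is compact and not a single point. For $S\subseteq K$, put
$$h_S(w):=\max_{x\in S}w^\top x,\qquad h:=h_K .$$

**Assumption 1** (Library model)**.** *Training a latent $z$ returns a policy with embedding $\mu_z\in\arg\max_{x\in K}z^\top x$. A library $S$ of trained policies earns $h_S(w)$ on task $w$.*

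The maximizer $\mu_z$ is unique for almost every $z$. The assumption isolates the choice of latents. It excludes optimization error, as well as new behaviors that a network might produce at untrained latents.

**Definition 1** (Library value)**.** *For a test distribution $q$, let*
$$V_q(S):=\frac{\mathbb E_{w\sim q}\,h_S(w)}{\mathbb E_{w\sim\sigma}\,h(w)},\qquad V:=V_\sigma .$$

Thus $V(S)\in[0,1]$, and $1-V(S)$ is the relative regret. For independent $z_1,z_2,\ldots\sim\sigma$, the uniform baseline is
$$U_N:=\{\mu_{z_1},\dots,\mu_{z_N}\},\qquad v_N:=\mathbb E\,V(U_N).$$

Our examples are one-step MDPs. The agent chooses $x$ from a compact set $\mathcal A\subset\mathbb R^d$, receives feature $x$, and enters an absorbing state with zero features. Then $K=\operatorname{conv}\mathcal A$.

### 2.2 REWEIGHTING CURRICULA

**Definition 2** (Reweighting)**.** *A reweighting curriculum with budget $N$ and integer multiplier $m$ trains $N$ latents chosen, by any rule, from $z_1,\dots,z_{mN}$.*

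The rule may be adaptive and may know the MDP. D-LEVER has this form because its candidates are drawn independently of the training history. Its reported settings correspond to $m=2$ on DMControl and $m=10$ on RiverSwim.

By *exact-score D-LEVER* we mean the version with one pool that scores each candidate by the embedding it would have after training. Given a fixed ridge $\lambda>0$ and $\eta\in(0,1)$, it computes
$$G=\frac1{mN}\sum_{i\le mN}\mu_{z_i}\mu_{z_i}^\top+\lambda I,\qquad \ell_i=\mu_{z_i}^\top G^{-1}\mu_{z_i}.$$
It then draws $N$ candidates independently, with probabilities $(1-\eta)/(mN)+\eta\,\ell_i/\sum_j\ell_j$.

## 3 FROM CANDIDATE POOLS TO A CUBE-ROOT LAW

A reweighting curriculum produces a subset of $U_{mN}$. Its gain is therefore limited by the value of the additional candidates.

**Theorem 1** (Limit of reweighting)**.** *There is an absolute constant $C$ such that the following holds under Assumption 1. If $m\ge2$ and $\kappa m\le N$, then on every MDP the library $S$ of any reweighting curriculum satisfies*
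$$\mathbb E\sup_{q\in\mathcal Q_\kappa}\big[V_q(S)-V_q(U_N)\big]\le C\left(\frac{\log(\kappa m)}{\log N}\right)^{1/3}.$$

The proof is in Appendix A.2. The normalized mean return on the worst $1/\kappa$ fraction of tasks equals $\inf_{q\in\mathcal Q_\kappa}V_q(S)$. Taking $\kappa=10$ therefore also bounds the gain in CVaR10 return, the lower-tail metric used to evaluate D-LEVER.

**Theorem 2** (Leverage scores attain the limit)**.** *There is an absolute constant $c>0$ with the following property. Let $\eta\in(0,1)$, $\lambda>0$, $N\ge N_0(\eta)$, $m\ge2$ and $\kappa m\le N^{1/27}$. Then there are a one-step MDP with $d\le2\sqrt N$ and a distribution $q\in\mathcal Q_\kappa$ for which, under Assumption 1, the library $S$ of exact-score D-LEVER satisfies*
$$\mathbb E\big[V_q(S)-V_q(U_N)\big]\ge c\left(\frac{\log(\kappa m)}{\log N}\right)^{1/3}.$$

The proof is in Appendix A.3. In this parameter range, replacing leverage by any other score can increase the largest attainable gain by at most a constant factor.

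**An interpretation of the exponent.** Suppose a new policy beats $U_N$ on a fraction $e^{-\Lambda}$ of tasks. If $\Lambda$ is large, log-concavity forces its winning margin to be small, and such policies together gain about $\log(\kappa m)/\Lambda$. If $\Lambda$ is small, there are few such policies and each lies near $\operatorname{conv}U_N$, so they gain about $\sqrt{\Lambda/\log N}$. The two bounds meet at the cube root.

## 4 THE EXACT LIMIT OF CURRICULA VIA RE-AIMING

### 4.1 A REGRET LOWER BOUND FOR EVERY CURRICULUM

We now allow any $k$ policies and compare them with $N=k^\beta$ uniform latents on uniform test tasks. For $\beta\ge1$, define
$$F_\beta(v):=\min_{0\le\theta\le\arctan(1/\sqrt\beta)}\ \frac{1+v(\sqrt\beta-1+\theta)}{\sqrt\beta\cos\theta+\sin\theta}. \tag{1}$$

**Theorem 3** (Limit of arbitrary curricula)**.** *Let $N\ge k\ge2$, $\beta=\log N/\log k$ and $0<\varepsilon<1/\beta$. Under Assumption 1, on every MDP, every library $T$ of at most $k$ policies satisfies*
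$$V(T)\le F_\beta(v_N)+\varepsilon+6N^{-\varepsilon^2/4}.$$

The proof is in Appendix A.4. For bounded $\beta$ and large $N$, choosing $\varepsilon^2=2\log\log N/\log N$ makes the error $O(\sqrt{\log\log N/\log N})$, uniformly over MDPs and dimensions.

At equal budgets, expanding (1) near $\theta=0$ gives
$$1-F_1(1-\rho)=\tfrac12\rho^2+O(\rho^3).$$
At the other end, $F_1(0)=1/\sqrt2$. Thus, if any $N$ policies earn a fixed fraction above $1/\sqrt2$, uniform latents also earn a fraction bounded away from zero for large $N$.

For fixed $\beta>1$, the choice $\theta=0$ gives
$$1-V(T)\ge(1-\beta^{-1/2})(1-v_N)-o(1).$$
For example, $k^4$ uniform latents have at most twice the relative regret of the best $k$ policies, up to $o(1)$.

### 4.2 TWO ROUNDS ATTAIN THE BOUND

The *re-aiming curriculum* with budget $k$ first trains $\lfloor k/2\rfloor$ uniform latents $z_i$. It then trains the latents $\mu_{z_i}/|\mu_{z_i}|$. This is one step of the nonlinear power method (Boyd, 1974), and is close in spirit to the task sampling of Bendib et al. (2026).

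**Theorem 4** (The whole curve is attained)**.** *Fix $\beta\ge1$ and $v\in(0,1)$, and let $N=\lceil k^\beta\rceil$. There are one-step MDPs with $d=2k$ on which, under Assumption 1, the re-aiming library $T_k$ satisfies*
$$v_N\to v,\qquad \mathbb E\,V(T_k)\to F_\beta(v)>v\qquad(k\to\infty).$$

The proof is in Appendix A.5. Hence $F_\beta$ cannot be lowered at any $v\in(0,1)$.

Theorems 1 and 4 also separate the two kinds of curricula. Take $\beta=1$ and any small $v>0$. On these MDPs, every reweighting curriculum with multiplier $N^{o(1)}$ has expected value at most $v+o(1)$. Re-aiming reaches at least $1/\sqrt2-o(1)$ with the same training budget.

## 5 CONCLUDING REMARKS

In the library model, leverage scores achieve the largest order of gain available to reweighting, and that gain vanishes for bounded multipliers. A gain that persists at large budgets requires polynomially larger pools or latents from outside the pool. For uniform tasks, $F_\beta$ gives its largest possible size.

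The rates are logarithmic and the extremal examples have growing dimension, so these results do not predict benchmark scores. Whether similar limits hold for learners that generalize across latents remains open.

## A TECHNICAL DETAILS

### A.1 GAUSSIAN PRELIMINARIES

Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$. Multiply every task and uniform latent by an independent radius distributed as a Gaussian norm. By homogeneity, this changes neither $\mu_z$ nor $V_q$. It turns $\sigma$ into $\nu$, and each $q\in\mathcal Q_\kappa$ into a law with $dq/d\nu\le\kappa$. We use these versions throughout.

Put $W=\mathbb E_\nu h$, $D(w)=h(w)+h(-w)$ and $\Delta=\operatorname{diam}K$. Then
$$\mathbb E_\nu D=2W,\qquad \Delta\le\sqrt{2\pi}\,W,\qquad \|D\|_{L^2(\nu)}\le4W. \tag{2}$$
The second bound follows from $D(w)\ge|w^\top(x-x')|$ for $x,x'\in K$. The third follows from the Gaussian Poincaré inequality, which gives $\operatorname{Var}D\le\Delta^2$.

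If $dq/d\nu\le\kappa$ and $|u_i|\le1$, then $\mathbb E_q\sum_{i\le n}e^{tw^\top u_i}\le\kappa ne^{t^2/2}$. Jensen's inequality and optimization over $t$ give
$$\mathbb E_q\max_{i\le n}w^\top u_i\le\sqrt{2\log(\kappa n)}. \tag{3}$$

We also use three standard results.

- **Maxima and norms.** The maximum of $k$ independent standard Gaussians, divided by $\sqrt{2\log k}$, tends to $1$ in $L^2$. For a standard Gaussian $g\in\mathbb R^n$, we have $\Pr\big(\big||g|/\sqrt n-1\big|>\delta\big)\le2e^{-c\delta^2n}$.
- **Log-concavity** (Prékopa, 1973). If $g$ is concave, then $u\mapsto\nu\{g>u\}$ is log-concave.
- **Hypercontractivity** (Nelson, 1973). Let $P_\rho f(w)=\mathbb E_{g\sim\nu}f(\rho w+\sqrt{1-\rho^2}\,g)$. For $\rho\in[0,1]$ and $\varepsilon>0$, we have $\|P_\rho f\|_{L^{1+\varepsilon}(\nu)}\le\|f\|_{L^{1+\rho^2\varepsilon}(\nu)}$.

### A.2 PROOF OF THEOREM 1

We first show that any fixed behavior is likely to lie near the hull of the uniform library. We then bound the margin of a policy that rarely wins. The first lemma combines the Gaussian shift from the proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991) with the iteration of Gilbert (1966).

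**Lemma 1** (Distance to the uniform hull)**.** *For $N$ larger than an absolute constant and every $x\in K$,*
$$\Pr\left(\operatorname{dist}(x,\operatorname{conv}U_N)>\frac{8W}{\sqrt{\log N}}\right)\le e^{-\sqrt N/20}.$$

*Proof.* Let $R=\sqrt{\log N}$, $\delta=4W/R$ and $B=\{D\le4W\}$. The set $B$ is symmetric, and $\nu(B)\ge1/2$ by (2). For a unit vector $u$ and $z=y+Ru$ with $y\in B$, optimality of $\mu_z$ gives
$$R\,u^\top(x-\mu_z)\le y^\top(\mu_z-x)\le D(y)\le4W.$$
Consequently,
$$\nu\{z:u^\top(x-\mu_z)\le\delta\}\ge\nu(B+Ru)=e^{-R^2/2}\int_B\cosh(Ru^\top y)\,d\nu(y)\ge\frac1{2\sqrt N}. \tag{4}$$

Reveal the latents in order. Let $\bar x$ be the point of the current hull nearest to $x$, and suppose $r=|x-\bar x|>2\delta$. Call the next latent $z$ a success if it lies in the set in (4) for $u=(x-\bar x)/r$.

A success satisfies $u^\top(\mu_z-\bar x)\ge\delta$. Moving from $\bar x$ toward $\mu_z$ by the fraction $\delta r/\Delta^2\le1$ leaves squared distance at most
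$$r^2(1-\delta^2/\Delta^2)\le r^2(1-2/\log N).$$
The distance after the first latent is at most $\Delta$, so $\log^2N$ successes suffice to reach distance $2\delta$. Until then, each of the remaining $N-1$ latents succeeds with conditional probability at least $1/(2\sqrt N)$. The Chernoff bound completes the proof. □

**Lemma 2** (Rare winners have small margins)**.** *Let $S\subset K$ be finite and nonempty, $x\in K$, $g(w)=w^\top x-h_S(w)$ and $p=\nu\{g>0\}$. If $2p\le e^{-\Lambda}$ with $\Lambda>0$, then for every $\varepsilon\ge0$,*
$$\mathbb E_\nu(g-\varepsilon W)_+\le\frac{4W}{\Lambda}\,p\,e^{-\Lambda\varepsilon/4}.$$

*Proof.* The function $g$ is concave and $g\ge-D$, so $\nu\{g>-4W\}\ge1/2$. Log-concavity at the points $-4W<0<u$ gives
$$\nu\{g>u\}\le p\,(2p)^{u/(4W)}\le p\,e^{-\Lambda u/(4W)}.$$
Integrate over $u\ge\varepsilon W$. □

*Proof of Theorem 1.* The unnormalized gain is always at most $\kappa\,\mathbb E_\nu D\le2NW$. By enlarging $C$, we may therefore assume that $N$ is large. Set
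$$\varepsilon=\left(\frac{\log(\kappa m)}{\log N}\right)^{1/3}\le1,\qquad \Lambda=\frac{4\log(\kappa m)}{\varepsilon}.$$

For $N<i\le mN$, let $g_i(w)=w^\top\mu_{z_i}-h_{U_N}(w)$ and $p_i=\nu\{g_i>0\}$. Exchangeability gives $\mathbb Ep_i\le1/(N+1)$, so $\mathbb E\sum_ip_i\le m$. The set $H=\{i:2p_i>e^{-\Lambda}\}$ therefore satisfies $\mathbb E|H|\le2me^\Lambda$.

Let $u_i$ be $\mu_{z_i}$ minus its projection onto $\operatorname{conv}U_N$, so that $g_i(w)\le w^\top u_i$. Since $S\subseteq U_{mN}$, for every $w$,
$$h_S(w)-h_{U_N}(w)\le\varepsilon W+\sum_{i\notin H}(g_i(w)-\varepsilon W)_++\max\Big(0,\max_{i\in H}w^\top u_i\Big). \tag{5}$$

By Lemma 2, for every $q\in\mathcal Q_\kappa$ the $q$-mean of the sum is at most
$$\kappa\,\frac{4W}{\Lambda}\,e^{-\Lambda\varepsilon/4}\sum_ip_i=\frac{\varepsilon W}{m\log(\kappa m)}\sum_ip_i.$$
This bound does not depend on $q$, and its expectation is at most $\varepsilon W/\log2$.

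Each $z_i$ with $i>N$ is independent of $U_N$. By Lemma 1, all $|u_i|$ are at most $8W/\sqrt{\log N}$ outside an event of probability at most $N^2e^{-\sqrt N/20}$. That event contributes at most $2N^3e^{-\sqrt N/20}W\le\varepsilon W$ to the expected gain.

Outside that event, (3) bounds the $q$-mean of the last term in (5), for every $q$, by
$$8W\sqrt{\frac{2\log(\kappa(1+|H|))}{\log N}}.$$
We have $\log(\kappa(1+2me^\Lambda))\le3\log(\kappa m)+\Lambda\le7\log(\kappa m)/\varepsilon$. By Jensen's inequality, the expectation of the last display is at most $8\sqrt{14}\,\varepsilon W$. Add the contributions and divide by $W$. □

### A.3 PROOF OF THEOREM 2

We hide useful actions behind a high-dimensional ball, a device familiar from oracle lower bounds in convex geometry (Brieden et al., 2001). Implied constants below are absolute, and $N$ is large in terms of $\eta$.

**Construction.** Put $r=\max(m,\kappa)$ and $\varepsilon=(\log r/\log N)^{1/3}\le1/3$, and set
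$$k=\lceil N^{\varepsilon^2}\rceil,\qquad L=\sqrt{2\log k},\qquad A=\frac{8\log(2k)}{\log r},\qquad n=\lceil\sqrt N\rceil.$$
Then $r\le k\le2N^{1/9}$, and $k\to\infty$ uniformly as $N\to\infty$. Moreover, $8\le A=O(1/\varepsilon)$ and $L=\Theta(\varepsilon\sqrt{\log N})$.

In $\mathbb R^k\times\mathbb R\times\mathbb R^n$, each index $j\le k$ has *common* actions and one *rare* action, respectively
$$\big(Ae_j,\ 0,\ by/\sqrt n\big)\ \text{ for }|y|\le1,\qquad\text{and}\qquad\big((A+1)e_j,\ 1,\ 0\big).$$
Write $w=(w_1,\dots,w_k,w_0,w')$. Let $M=\max_{1\le j\le k}w_j$, attained at $J$, and let $M_{-j}$ be the maximum with $j$ omitted. The optimal action has index $J$. Up to null sets, it is rare exactly when $M+w_0>b|w'|/\sqrt n$.

By continuity, choose $b>0$ so that this event has probability $k/(2mN)$. Its probability is at most $2e^{-cn/4}+ke^{-b^2/16}$, so $b=O(\sqrt{\log N})$. Hence
$$W\le(A+1)\mathbb EM_++1+b=O(\sqrt{\log N}). \tag{6}$$
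By symmetry, a given rare action belongs to $U_N$ and to $U_{mN}$ with respective probabilities
$$\pi_1\le\frac1{2m},\qquad \pi_2\ge1-e^{-1/2}>0.39 .$$

We will take $q$ to be $\nu$ conditioned on a permutation-invariant cone in the first $k$ coordinates. For any library inside $U_{mN}$, the other coordinates then change the mean return by at most $1+b\sqrt{2\log(2mN)/n}=O(1)$.

**The return of D-LEVER.** Rescaling all features leaves $V_q$ unchanged, so we may assume $\lambda\le1/(mN)$. Let $Z$ be the number of rare candidates. Since $\mathbb EZ=k/2$, we have $Z\le N^{1/4}$ except with probability at most $N^{-1/8}$.

Cauchy–Schwarz in coordinate $0$ gives $\ell_i\ge1/G_{00}\ge mN/(Z+1)$ for each rare candidate. Also, $\sum_i\ell_i\le mNd$. Each draw thus selects a given rare candidate with probability at least $\eta/(d(Z+1))$. When $Z\le N^{1/4}$, that candidate is missed with probability at most $e^{-\eta N^{1/4}/4}$.

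Except with probability $ke^{-mN/(8k)}$, the pool has at least $mN/(2k)$ candidates of each index. The uniform component then ensures that a given index is missed with probability at most $e^{-(1-\eta)N/(2k)}$.

Therefore, with probability at least $1-2N^{-1/8}$, the library $S$ contains every rare action in the pool and an action of every index. On that event, serve $w$ with index $J$, using the rare action when available. All mean returns are $O(\sqrt{\log N})$ in absolute value by (3), so the exceptional event costs $o(1)$. Thus
$$\mathbb E\,\mathbb E_qh_S\ge(A+\pi_2)\,\mathbb E_qM-O(1). \tag{7}$$

**The baseline when $m\ge\kappa$.** Take $q=\nu$ and let $a=1+1/A$. Then
$$\mathbb E\,\mathbb E_\nu h_{U_N}\le A\,\mathbb EM+\pi_1Q+O(1),\qquad Q:=\sum_j\mathbb E\big((A+1)w_j-AM\big)_+ .$$
The $j$th integrand is at most $(w_j)_+\mathbf 1\{aw_j\ge M_{-j}\}$. Substitute $x=aw_j$, use $(1-a^{-2})/2\le1/A$, and sum over $j$. This gives
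$$Q\le\mathbb E\big[M_+e^{M_+^2/A}\big]\le\|M_+\|_{L^2}\big(\mathbb Ee^{M_+^2/4}\big)^{4/A}\le\|M_+\|_{L^2}(2k)^{4/A}=\sqrt m\,\|M_+\|_{L^2}.$$
The second step uses Cauchy–Schwarz and Jensen's inequality with $A\ge8$. The third uses $\mathbb Ee^{w_j^2/4}=\sqrt2$. Since $\pi_1\sqrt m<0.36$, comparison with (7) gives an unnormalized gain of at least $(0.03-o(1))L$.

**The baseline when $\kappa>m$.** With the same $a$, let $q=\nu(\cdot\mid E)$, where
$$E=\{M>0\text{ and }aw_j\le M\text{ for all }j\in\{1,\dots,k\}\setminus\{J\}\}.$$
Substitute $w_J=ax$ and apply Jensen's inequality. Using $a^2-1\le3/A$ and $\mathbb EM_+^2\le4\log(2k)$, we get
$$\nu(E)=a\,\mathbb E\big[\mathbf 1\{M>0\}e^{-(a^2-1)M^2/2}\big]\ge e^{-3\mathbb EM_+^2/(2A)}-2^{-k}\ge\kappa^{-3/4}-2^{-k}\ge\kappa^{-1}.$$
The last step holds because $2<\kappa\le k$ and $k$ is large. Hence $q$ is admissible.

On $E$, every rare action of index $j\ne J$ has $(A+1)w_j\le AM$. It follows that
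$$\mathbb E\,\mathbb E_qh_{U_N}\le(A+\pi_1)\,\mathbb E_qM+O(1).$$
Since $q\{M\le L/2\}\le\kappa e^{-\sqrt k}=o(1)$, we have $\mathbb E_qM\ge L/3$. By (7), the unnormalized gain is at least $0.14L/3-O(1)$.

In both cases, division by (6) gives a gain of $\Omega(\varepsilon)$. Finally, $\log r\ge\frac12\log(\kappa m)$. □

### A.4 PROOF OF THEOREM 3

Group the tasks by the policy of $T$ that serves them, and shift each task along the mean of its group. If $T$ has high value, a large shift must produce a high optimal return. We bound the rate at which that return grows in terms of $v_N$.

The circular path below was suggested by the Maurey–Pisier rotation argument (Pisier, 1986). Rotation also yields square-root bounds for near-maximizers of Gaussian processes (Chatterjee et al., 2013; Ota, 2026). The first lemma is a form of rejection sampling, as used in channel simulation (Harsha et al., 2010).

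**Lemma 3** (Simulating a task-dependent latent)**.** *Let $(w,z)$ have density $r$ with respect to $\nu\otimes\nu$, with $w\sim\nu$. For every $Z>0$,*
$$\mathbb E\,w^\top\mu_z\le W\Big(v_N+4\sqrt{\Pr(r(w,z)>Z)}+2e^{-N/Z}\Big).$$

*Proof.* Fix $w$ and a level $u$. Let $B=\{z:w^\top\mu_z>u\}$ and $\pi=\Pr(z\in B,\ r\le Z\mid w)$, so that $\pi\le Z\nu(B)$. For an independent uniform library,
$$\Pr(h_{U_N}(w)>u)\ge1-e^{-N\pi/Z}\ge\pi-e^{-N/Z}\ge\Pr(z\in B\mid w)-\Pr(r>Z\mid w)-e^{-N/Z}.$$
The second inequality follows from concavity in $\pi\in[0,1]$. Integrate over $u\in[-h(-w),h(w)]$, an interval of length $D(w)$. Then average over $w$, using Cauchy–Schwarz and (2). □

List the distinct embeddings in $T$ as $x_j$, and define the open convex cones
$$C_j=\{y:y^\top x_j>y^\top x_i\text{ for all }i\ne j\}.$$
Discard the empty cones. Let $p_j=\nu(C_j)$ and $c_j=\mathbb E_\nu[y\mid C_j]$. Jensen's inequality gives
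$$e^{|c_j|^2}\le\mathbb E_\nu\big[e^{c_j^\top y}\mid C_j\big]\le e^{|c_j|^2/2}/p_j,\qquad\text{and hence}\qquad e^{|c_j|^2/2}\le1/p_j. \tag{8}$$
Since $c_j^\top(x_j-x_i)\ge0$, we have $C_j+ac_j\subseteq C_j$ for $a\ge0$. In particular, the shifted cones remain disjoint.

Draw $y\sim\nu$, let $J$ be the index of its cone, and put $f(a)=\mathbb E\,h(y+ac_J)$. Then
$$f(0)=W,\qquad f(a)\ge(1+a)V(T)W,\qquad f'(a)=\mathbb E\,c_J^\top\mu_{y+ac_J}. \tag{9}$$
The inequality follows by evaluating the policy $x_J$. The derivative formula holds because $h$ is Lipschitz, $\nabla h(z)=\mu_z$ almost everywhere, and $y+ac_J$ has a density.

**Lemma 4** (Slope bound)**.** *In the setting of Theorem 3, let $a\ge0$ and $\rho\in[0,1)$ satisfy $B:=2a+a^2+(1+\varepsilon)\rho^2\le(1-\varepsilon)\beta$. Then*
$$\rho f'(a)\le\bar vW,\qquad\text{where }\ \bar v:=v_N+6N^{-\varepsilon^2/4}.$$

*Proof.* Given $J$, draw $y'\sim\nu(\cdot\mid C_J)$ independently of $y$. With a further independent $g\sim\nu$, set
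$$z=y+ac_J,\qquad w=\rho y'+\sqrt{1-\rho^2}\,g.$$
Then $w\sim\nu$ and $\mathbb E[w\mid y]=\rho c_J$, so $\mathbb E\,w^\top\mu_z=\rho f'(a)$.

Given $J=j$, the vectors $w$ and $z$ are independent. The $\nu$-density of $w$ is $\psi_j=P_\rho(\mathbf 1_{C_j}/p_j)$. The $\nu$-density of $z$ at $y+ac_j$, for $y\in C_j$, is $p_j^{-1}\exp(ac_j^\top y+a^2|c_j|^2/2)$. Because the shifted cones are disjoint, the joint density at the sampled point is
$$r(w,z)=\psi_J(w)\exp\big(ac_J^\top y+a^2|c_J|^2/2\big).$$

Hypercontractivity gives
$$\mathbb E[\psi_j(w)^\varepsilon\mid J=j]=\|\psi_j\|_{1+\varepsilon}^{1+\varepsilon}\le\|\mathbf 1_{C_j}/p_j\|_{1+\rho^2\varepsilon}^{1+\varepsilon}\le p_j^{-\varepsilon(1+\varepsilon)\rho^2}.$$
Since $\varepsilon a\le\varepsilon B<1$, Jensen's inequality and (8) give
$$\mathbb E\big[e^{\varepsilon ac_j^\top y}\mid J=j\big]\le p_j^{-2\varepsilon a},\qquad e^{\varepsilon a^2|c_j|^2/2}\le p_j^{-\varepsilon a^2}.$$
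Multiplying these bounds and using concavity,
$$\mathbb E\,r^\varepsilon\le\sum_jp_j^{1-\varepsilon B}\le k^{\varepsilon B}\le N^{\varepsilon(1-\varepsilon)}.$$
For $Z=N^{1-\varepsilon/2}$, Markov's inequality yields $\Pr(r>Z)\le N^{-\varepsilon^2/2}$. Also, $e^{-N/Z}\le N^{-\varepsilon^2/4}$. Apply Lemma 3. □

*Proof of Theorem 3.* For $0\le\theta\le\arctan(1/\sqrt\beta)$, write
$$s(\theta)=\sqrt\beta\cos\theta+\sin\theta,\qquad t(\theta)=s'(\theta)=\cos\theta-\sqrt\beta\sin\theta. \tag{10}$$
Then $s^2+t^2=\beta+1$, and $t$ decreases from $1$ to $0$.

For $1\le u<\sqrt{\beta+1}$, let $\tau(u)=\min\{1,\sqrt{\beta+1-u^2}\}$. Choose $a=(1-\varepsilon)(u-1)$ and $\rho=(1-\varepsilon)\tau(u)$. These satisfy
$$B\le(1-\varepsilon)\big(u^2-1+\tau(u)^2\big)\le(1-\varepsilon)\beta.$$
Lemma 4 therefore gives
$$\frac d{du}f\big((1-\varepsilon)(u-1)\big)\le\frac{\bar vW}{\tau(u)}.$$
By (10), $\int_1^{s(\theta)}du/\tau(u)=\sqrt\beta-1+\theta$. Integrating and applying (9), we obtain
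$$\big(s(\theta)-\varepsilon(s(\theta)-1)\big)V(T)\le1+\bar v\,(\sqrt\beta-1+\theta).$$
Now use $V(T)\le1$ and $\sqrt\beta-1+\theta\le\sqrt\beta\le s(\theta)$. Dividing by $s(\theta)$ and minimizing over $\theta$ proves the claim. □

### A.5 PROOF OF THEOREM 4

We choose the actions so that the slope bound is asymptotically tight along the whole path.

**Construction.** With $s$ and $t$ as in (10), define
$$P(\theta)=1+v(\sqrt\beta-1+\theta),\qquad A(\theta)=\frac v{t(\theta)},\qquad b(\theta)=P(\theta)-A(\theta)s(\theta).$$
Then $A'>0$, $b(0)=1-v$ and $b'=-A's$. Moreover, $b\to-\infty$ as $t\to0$, so $b$ has a unique zero $\theta_*>0$. Since $(P/s)'=-tb/s^2$, this zero is the minimizer in (1). Thus
$$\alpha:=F_\beta(v)=A(\theta_*)\in(v,1],$$
and $t(\theta)\ge v/\alpha\ge v$ on $[0,\theta_*]$.

Let $L=\sqrt{2\log k}$, and take the actions
$$\big(A(\theta)e_j/L,\ b(\theta)y/\sqrt k\big)\in\mathbb R^k\times\mathbb R^k,\qquad j\le k,\quad 0\le\theta\le\theta_*,\quad|y|\le1.$$
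For $w=(w_1,\dots,w_k,w')$, put $X(w)=\max_jw_j/L$ and $Y(w)=|w'|/\sqrt k$. Then
$$h(w)=\max_{0\le\theta\le\theta_*}\big(A(\theta)X+b(\theta)Y\big),\qquad \frac{\partial}{\partial\theta}(AX+bY)=A'(\theta)\big(X-s(\theta)Y\big). \tag{11}$$
An optimal parameter $\theta>0$ must therefore satisfy $X\ge s(\theta)Y$. If $X>s(\theta_*)Y$, the unique optimal parameter is $\theta_*$.

Under $\nu$, both $X$ and $Y$ tend to $1$ in $L^2$. Since $s\ge1$, (11) shows that $h\to A(0)+b(0)=1$ in $L^2$. Hence $W\to1$. Every library return lies between $-h(-w)$ and $h(w)$, so convergence in probability of these returns implies convergence of their means.

**Uniform latents earn at most $v$.** Fix $\varepsilon\in(0,1)$ and set $\delta=\varepsilon v/(2\beta+2)$. With probability tending to one over the task and the latents, the following all hold:

- $X(w)\le1+\varepsilon$;
- $Y(z_i)\ge1-\delta$ for every $i\le N$;
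- the second block contributes at most $\varepsilon$ in absolute value to every $w^\top\mu_{z_i}$.

The last statement follows from (3), since $\log N=o(k)$.

On this event, suppose some $\mu_{z_i}$, with index $j$ and parameter $\theta$, satisfies $A(\theta)w_j/L>v+\varepsilon$. Then $\theta>0$, because $A(0)=v$. Writing $z_{ij}$ for coordinate $j$ of $z_i$, we get
$$z_{ij}\ge(1-\delta)s(\theta)L,\qquad w_j>(1+\varepsilon/v)\,t(\theta)L.$$
Since $s^2+t^2=\beta+1$ and $t\ge v$, this implies
$$z_{ij}^2+w_j^2\ge(\beta+1+\varepsilon v)L^2.$$
For fixed $(i,j)$, the left side is chi-squared with two degrees of freedom. The event thus has probability $k^{-(\beta+1+\varepsilon v)}$, and the union bound over all $Nk$ pairs tends to zero.

It follows that $h_{U_N}(w)\le v+2\varepsilon$ with probability tending to one. As $\varepsilon$ is arbitrary, $\limsup v_N\le v$.

**Uniform latents earn at least $v$.** The indices of the first $\lfloor k/2\rfloor$ latents are independent and uniform. With probability tending to one, they form a set $I$ of size at least $k/4$. Hence
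$$\max_{j\in I}w_j/L\to1\quad\text{in probability}. \tag{12}$$
Since $A\ge v$ and the second block contributes $o(1)$ in probability, $\liminf v_N\ge v$.

**Re-aiming earns $F_\beta(v)$.** Consider a first-round embedding with index $j$ and parameter $\theta$. Viewed as a latent, it has
$$X=\frac{A(\theta)}{L^2}\ge\frac v{2\log k},\qquad Y\le\frac1k.$$
For large $k$, this gives $X>s(\theta_*)Y$. By (11), training it returns the action $(\alpha e_j/L,0)$.

The library $T_k$ therefore contains this action for every $j\in I$, and (12) gives $h_{T_k}(w)\ge\alpha-o(1)$ in probability. The reverse bound holds because $A\le\alpha$, $X(w)\to1$, and the second block contributes $o(1)$. Hence $\mathbb E\,V(T_k)\to\alpha=F_\beta(v)$. □
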